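# Sharp Lower Bounds on Closed Form Expressions for Interpolating Curves Minimizing $L^\infty$ Acceleration in the Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how explicitly one can express the least $L^\infty$ acceleration $\alpha$ of a curve that visits $N+1$ points of $\mathbb R^n$ at fixed times, where $n\ge2$ and $N\ge3$. For data whose optimal curve is nonsingular and nonquadratic in every interior stage, Kaya and Noakes reduced the problem to equations containing $N-2$ logarithms. We prove two sharp lower bounds on every open set of such data. First, a formula for $\alpha$ composed of algebraic functions and arbitrary $C^\infty$ functions of $r$ variables requires $r$ to be at least the number of similarity invariants of the second differences. This number is $2N-4$ in the plane and $(N+1)(N-2)/2$ when $n\ge N-1$. Second, $\alpha$ cannot be found by successively solving nondegenerate polynomial–exponential systems with fewer than $N-2$ exponentials each. For four such points with algebraic coordinates and times, we show that $\alpha$ is transcendental. For five or more points, we show that singularity cannot be decided by finitely many polynomial inequalities.

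**Key words:** Interpolation, optimal control, singular control, closed form solutions, superpositions, differential algebra.

**MSC 2020:** Primary 65D05, 49K15, Secondary 12H05, 26B40, 11J81.

## 1 Introduction

Fix times $t_0<t_1<\dots<t_N$. Given points $p_0,\dots,p_N\in\mathbb R^n$, we are concerned with the optimal value $\alpha$ of

$$
\text{(P)}\qquad \min_{z\in W^{2,\infty}}\ \operatorname*{ess\,sup}_{t_0\le t\le t_N}\|\ddot z(t)\|\quad\text{subject to}\quad z(t_i)=p_i,\quad i=0,\dots,N,
$$

regarded as a function of the points. The norm is Euclidean.

The scalar problem was treated by Favard [3] and Karlin [5], among others. It has piecewise quadratic solutions, and its optimal value is semialgebraic. The vector problem was studied by Micchelli [10], and on manifolds by Noakes [11].

The closest work to ours is that of Kaya and Noakes [6]. They solve the three-point problem explicitly. For more points, they express a nonsingular, nonquadratic solution through elementary functions of $\alpha$ and the adjoint constants [6, Theorem 3]. These unknowns are then found numerically from a finite-dimensional problem, called (Pfd), with one logarithmic increment for each of the $N-2$ interior stages. For four points they detect singularity by means of two balls whose centres and radii are algebraic in the data [6, Theorem 4]. They leave five or more points for future work.

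It is natural to ask whether (Pfd) can be solved in closed form, perhaps with special functions, or at least split into smaller systems. One may also ask whether the singularity test stays algebraic. We answer these questions for all $n\ge2$ and all meshes. For $N\ge3$ put

$$
M=M(n,N):=n_0(N-1)-\frac{n_0(n_0-1)}2-1,\qquad n_0:=\min\{n,N-1\}. \tag{1}
$$

This counts the parameters of the $N-1$ second differences of the data, up to orthogonal maps and scaling. We call the data *regular* when they fall under [6, Theorem 3].

Our main result, Theorem 3, concerns finite computations with three kinds of steps: evaluating an algebraic function of any number of variables, evaluating any $C^\infty$ function of at most $r$ variables, and solving a nondegenerate system of polynomial equations and at most $s$ exponential equations. Such a computation can produce $\alpha$ on a nonempty open set of regular data **if and only if $r\ge M$ or $s\ge N-2$**. Thus the number of coupled logarithms in (Pfd) is the least possible. Also, an explicit formula achieves no reduction in the number of variables beyond the one given by symmetry. Already for four points, no collection of smooth special functions of one variable suffices.

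In Theorem 2 we show that $\alpha$ is transcendental for all regular four-point data with algebraic coordinates and times. In Theorem 4 we show that, for $N\ge4$, the singular data do not form a semialgebraic set.

We know of no earlier impossibility result of this kind for Problem (P). Bajaj [2] proved unsolvability by radicals for other geometric optimization problems. Elementary solvability of transcendental equations goes back to Liouville; see Rosenlicht [14] and the recent work of Jaoui and Kirby [4]. Allowing arbitrary special functions leads to the setting of Hilbert's thirteenth problem. Ostrowski [12] showed that $\sum_j x^j/j^y$ is not composed of algebraic functions and analytic functions of one variable. His proof rests on the absence of an algebraic partial differential equation, whereas $\alpha$ satisfies such equations. Randriambololona [13] separates successive numbers of variables by a diagonal argument, which does not address a prescribed function.

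Our general tools are theorems of Ax [1] and Rosenlicht [15]. The part specific to Problem (P) is an induction in which the last stage degenerates to a singular one, in an algebraic version of the construction behind [6, Theorem 4].

Section 2 sets up the algebraic formulation. Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 discusses their scope.

## 2 Formulation as a Problem in Differential Algebra

Throughout, $n\ge2$ and

$$
h_i:=t_i-t_{i-1},\qquad m:=N-1,\qquad k:=N-2,\qquad D:=nm.
$$

The interval $[t_{i-1},t_i]$ is *stage* $i$.

### 2.1 Adjoints and regular data

Let $B_i$ be the piecewise linear function on the mesh with $B_i(t_j)=\delta_{ij}$. A function $u$ is the acceleration of an interpolant exactly when

$$
\int B_i\,u\,dt=b_i:=\frac{p_{i+1}-p_i}{h_{i+1}}-\frac{p_i-p_{i-1}}{h_i},\qquad i=1,\dots,m.
$$

We therefore take $b=(b_1,\dots,b_m)\in\mathbb R^D$ as the data. For $c=(c_1,\dots,c_m)\in\mathbb R^D$, put $\lambda_c=\sum c_iB_i$ and $\Phi(c)=\int\|\lambda_c\|\,dt$. The Hahn–Banach theorem gives

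$$
\alpha(b)=\max_{c\ne0}\ \langle b,c\rangle/\Phi(c). \tag{2}
$$

For $b\ne0$, an *adjoint* is a maximizer scaled so that $\Phi(c)=\alpha$. Equivalently, $b$ is a subgradient of $\Phi^2/2$ at $c$. By equality in Hölder's inequality, every optimal curve satisfies

$$
\ddot z=\alpha\,\lambda_c/\|\lambda_c\|\quad\text{a.e. where }\lambda_c\ne0. \tag{3}
$$

Up to a negative factor, $\lambda_c$ is the variable $\lambda_2$ of [6]. A stage is *singular* if $\lambda_c$ vanishes on it for some adjoint $c$. The data are singular if some stage is.

We call $c$ *regular* if $c_i,c_{i+1}$ are linearly independent for $i=1,\dots,k$. The data are regular if they have a regular adjoint. Let $U$ be the set of regular data.

For regular $c$, put $\rho_i=\|c_i\|$, $\ell_i=\|c_{i+1}-c_i\|$, and

$$
R_i=\frac{(\rho_i+\rho_{i+1})\big(\ell_i^2+(\rho_i-\rho_{i+1})^2\big)}{4\ell_i^2},\qquad
Q_i=\frac{\rho_i^2\rho_{i+1}^2-\langle c_i,c_{i+1}\rangle^2}{2\ell_i^3},
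$$

$$
E_i=\frac{\rho_i+\rho_{i+1}+\ell_i}{\rho_i+\rho_{i+1}-\ell_i},\qquad L_i=\ln E_i.
$$

Integration over each stage turns $\alpha=\Phi(c)$ and $b=\alpha\nabla\Phi(c)$ into

$$
\alpha=\tfrac12(h_1\rho_1+h_N\rho_m)+\sum_{i=1}^k h_{i+1}(R_i+Q_iL_i), \tag{4}
$$

$$
\frac b\alpha=\tfrac12\nabla(h_1\rho_1+h_N\rho_m)+\sum_{i=1}^k h_{i+1}\Big(\nabla R_i+L_i\nabla Q_i+Q_i\frac{\nabla E_i}{E_i}\Big), \tag{5}
$$

with gradients taken in $c$. These equations are the constraints of (Pfd) in our notation and scaling.

**Lemma 1**

(a) *At a regular $c$, the kernel of $\nabla^2\Phi$ is $\mathbb Rc$. The set $U$ is open and nonempty. On $U$ the adjoint is unique, and $b\mapsto c$ is a local analytic diffeomorphism.*

(b) *Near a regular $c$, the coordinates of $c$ and the functions $L_1,\dots,L_k$ are algebraically independent over $\mathbb C$.*

*Proof.* (a) The second derivative of $\Phi$ in the direction $w$ is

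$$
\int\frac{\|\lambda_c\|^2\|\lambda_w\|^2-\langle\lambda_c,\lambda_w\rangle^2}{\|\lambda_c\|^3}\,dt.
$$

It vanishes exactly when $\lambda_w$ is everywhere parallel to $\lambda_c$. In that case $w_i=a_ic_i$ for scalars $a_i$, and independence of $c_i,c_{i+1}$ forces $a_i=a_{i+1}$.

Since $\langle\nabla\Phi,c\rangle=\Phi>0$, the Hessian of $\Phi^2/2$ is positive definite, and the inverse function theorem applies. The adjoints of a given $b$ form a convex set, so local uniqueness implies uniqueness.

(b) A polynomial relation persists on a connected component of the regular $c$. Let $j$ be the largest index for which $L_j$ occurs in it. Replace $c_{j+1}$ by $\varepsilon c_{j+1}$ and let $\varepsilon\downarrow0$. Then $L_1,\dots,L_{j-1}$ do not change, while $L_j=\ln(1/\varepsilon)+O(1)$. Such a function satisfies no nonzero polynomial equation with $\varepsilon$. Hence the coefficient of each power of $L_j$ vanishes, and induction on $j$ finishes the proof. $\square$

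### 2.2 Computational schemes

A *scheme of type $(r,s)$* on an open set $U_0\subset\mathbb R^D$ starts from the list of coordinates of $b$. It appends $C^\infty$ functions on $U_0$ in finitely many steps of the following kinds, where $y$ is a tuple of functions already listed.

- **(S1)** Append $\varphi(y)$, where $\varphi$ is $C^\infty$ and satisfies $P(x,\varphi(x))=0$ for some nonzero polynomial $P$.
- **(S2)** Append $\varphi(y)$, where $\varphi$ is any $C^\infty$ function of at most $r$ variables.
- **(S3)** Append the components of a $C^\infty$ solution $x$ of a square system consisting of polynomial equations in $(x,y)$ and at most $s$ equations $x_i=\exp(x_j)$. The Jacobian with respect to $x$ must be invertible along the solution.

Each $\varphi$ is defined on an open set containing the values of $y$. Everything may depend on the mesh. The scheme *computes* the functions in its final list.

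Taking the points $p_i$ as input changes nothing, since one can freeze $p_0,p_1$ and recover the other points from $b$ by an affine map. Finitely many sign tests also change nothing, since one branch is followed on some smaller open set.

### 2.3 The field of the optimality conditions

Fix a point of $U$, and let $\mathbb K$ be an algebraic closure of the fraction field of complex formal power series at that point. The partial derivatives $\partial_1,\dots,\partial_D$ in the coordinates of $b$ extend to $\mathbb K$, with common constants $\mathbb C$. For $\xi\in\mathbb K^D$, write $\partial_\xi$ for the corresponding linear combination of them. The inner product is extended bilinearly. Define

$$
K_0:=\mathbb C(b)\ \subset\ F:=\mathbb C(c,\rho,\ell,L)\ \subset\ \mathbb K.
$$

The field $F$ is stable under differentiation in $c$, and hence, by inverting the Jacobian, under each $\partial_a$.

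By Lemma 1(b), $F$ arises from indeterminates $c,L$ by adjoining the square roots $\rho_i,\ell_i$. In particular, $\operatorname{trdeg}(F/K_0)=k$. In the space $\Omega_{F/\mathbb C}$ of Kähler differentials, the forms

$$
\omega_i:=dL_i-dE_i/E_i,\qquad i=1,\dots,k,
$$

are independent and vanish on every $\partial_a$. With the components of $db$ they therefore form a basis. Denote the dual basis of derivations by

$$
\partial_1,\dots,\partial_D,\ V_1,\dots,V_k.
$$

Informally, $V_j$ changes the constant of integration in the $j$th logarithm while the data stay fixed.

Equations (4)–(5) give $d\alpha=\langle b/\alpha,dc\rangle+\sum h_{i+1}Q_i\omega_i$. Differentiating $\langle b/\alpha,c\rangle=\alpha$ and subtracting, we get $\langle c,d(b/\alpha)\rangle=\sum h_{i+1}Q_i\omega_i$. Evaluation at $V_j$ yields

$$
V_j\alpha=-h_{j+1}Q_j\ne0. \tag{6}
$$

So $\alpha$ is transcendental over $K_0$ when $k\ge1$.

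Because $n\ge2$, the polynomials $\rho_i^2,\ell_i^2$ are squarefree and pairwise coprime. Hence $F$ has an automorphism $\sigma_i$ that changes the signs of $\ell_i$ and $L_i$ and fixes the other generators. It sends $Q_i,E_i,\omega_i$ to $-Q_i,E_i^{-1},-\omega_i$. Thus it fixes $\alpha$ and $b$, and commutes with each $\partial_a$. These sign changes also show that $Q_1,\dots,Q_k$ are linearly independent over $\mathbb C$.

We shall use the following known results.

**Theorem 1** (Ax [1, Theorem 3]; Rosenlicht [15, Theorem 1 and Proposition 4]) *Let $\mathbb F$ be a field of characteristic zero with a set of derivations whose common constants are $C$. Let $x_i\in\mathbb F$ and $y_i\in\mathbb F^\times$, $i=1,\dots,q$, with $q\ge1$, satisfy $\delta y_i/y_i=\delta x_i$ for each of these derivations $\delta$. In (b) and (c), let $K\supset C$ be an algebraically closed subfield stable under the derivations.*

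(a) *If the $x_i$ are $\mathbb Q$-linearly independent modulo $C$, then $\operatorname{trdeg}(C(x,y)/C)\ge q+1$.*

(b) *If the forms $dx_i-dy_i/y_i\in\Omega_{\mathbb F/K}$ are $C$-linearly independent, then $\operatorname{trdeg}(K(x,y)/K)\ge q$.*

(c) *If $dv+\sum a_j\,du_j/u_j=0$ in $\Omega_{\mathbb F/K}$, where the $a_j\in K$ are $\mathbb Q$-linearly independent, then $v$ and all $u_j$ lie in $K$.*

## 3 Results

### 3.1 Interpolation With Four Points

With three points, algebraic data have an algebraic optimal value [6, Proposition 1]. With four points, this fails for every regular instance.

**Theorem 2** *Let $n\ge2$ and $N=3$. If the data are regular, and the times and the coordinates of the points are algebraic numbers, then $\alpha$ is transcendental.*

*Proof.* Suppose that $\alpha$ is algebraic. Regard (4)–(5) as equations in independent real unknowns $(c,L_1)$, with $c$ regular. Their solution set is semialgebraic and is defined over the real algebraic numbers.

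We show that the true solution is isolated. With $\tau=L_1-\ln E_1$, the equations read

$$
\Phi+\tau h_2Q_1=\alpha,\qquad \nabla\Phi+\tau h_2\nabla Q_1=b/\alpha.
$$

Let $(w,\dot\tau)$ lie in the kernel of their linearization at the true solution, where $\tau=0$. Then $\nabla^2\Phi\,w+\dot\tau h_2\nabla Q_1=0$. Take the inner product with $c$. Since $Q_1$ is positive and homogeneous of degree one, $\dot\tau=0$. Lemma 1(a) gives $w\in\mathbb Rc$, and the first equation then gives $w=0$.

An isolated point of such a set has algebraic coordinates. So $L_1>0$ and $E_1=\exp(L_1)$ are both algebraic, contrary to the Hermite–Lindemann theorem [9, Appendix 1]. $\square$

### 3.2 Interpolation With Four or More Points

Let $m\ge2$. The lemmas below are proved for all meshes at once, so each may also be applied after reversing time.

#### 3.2.1 Degeneration of the last stage

Primes refer to the problem with the last node deleted and adjoint $(c_1,\dots,c_{m-1})$. Thus $F'\subset F$, and $\alpha',b',K_0',\partial_a',V_j'$ are defined as in Section 2. Put $h=h_m$, $h_*=h_{m+1}$, and

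$$
e=\frac{c_{m-1}}{\rho_{m-1}},\quad f=\frac{c_m}{\rho_m},\quad \gamma=\langle e,f\rangle,\quad
\varepsilon=\frac{\rho_m}{\rho_{m-1}},\quad \zeta=\frac{\ell_k}{\rho_{m-1}},\quad \mu=\varepsilon L_k.
$$

Let $\bar F=F'(f,\mu)$, which has transcendence degree $n$ over $F'$. Then $F=\bar F(\varepsilon,\zeta)$, where $\varepsilon$ is transcendental over $\bar F$ and $\zeta^2=1-2\gamma\varepsilon+\varepsilon^2$.

Embed $F$ in $\bar F((\varepsilon))$ by choosing $\zeta=1-\gamma\varepsilon+\cdots$. Let $\mathcal O=F\cap\bar F[[\varepsilon]]$, and write $\bar x$ for the constant term, or *residue*, of $x\in\mathcal O$. Finally, put

$$
\theta=1/L_k=\varepsilon/\mu,\qquad \kappa=L_k/E_k,\qquad \nu=h\mu+h_*/2.
$$

**Lemma 2**

(a) *The elements $\alpha$, $\kappa$ and the coordinates of $b$ lie in $\mathcal O$. Their residues are $\bar\alpha=\alpha'$, $\bar b_i=b_i'$ for $i<m$, and*

$$
\beta:=\bar b_m=\alpha'\Big[\frac{h+h_*\gamma}2\,e+\nu(f-\gamma e)\Big],\qquad
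\bar\kappa=\frac{(2\nu-h_*)(1+\gamma)}{4h}. \tag{7}
$$

(b) *The coordinates of $\beta$ are algebraically independent over $F'$, and*

$$
h_*\gamma=\frac{2\langle\beta,e\rangle}{\alpha'}-h,\qquad
\nu^2=\frac{\langle\beta,\beta\rangle-\langle\beta,e\rangle^2}{\alpha'^2(1-\gamma^2)}. \tag{8}
$$

*As a rational function of $\beta$, $\nu^2$ has a simple pole along $1-\gamma=0$. The field $\bar F=F'(\beta,\nu)$ is quadratic over $F'(\beta)$. Moreover $K_0\subset\mathcal O$, and taking residues identifies $K_0$ with $K_0'(\beta)$.*

(c) *Each $\delta\in\{\partial_1,\dots,\partial_D,V_1,\dots,V_{k-1}\}$ preserves $\mathcal O$ and induces a derivation $\bar\delta$ of $\bar F$. Derivatives in $b_m$ induce derivatives in $\beta$ that vanish on $F'$. The others induce the corresponding primed derivations, extended by $\bar\delta\beta=0$. For each such $\delta$,*

$$
\delta L_k=\delta E_k/E_k\in\mathcal O,\qquad \overline{\delta L_k}=-\bar\delta\bar\kappa/\bar\kappa. \tag{9}
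$$

*Furthermore, $V_kE_k/E_k=\theta+O(\varepsilon^2)$, and $V_kE_i/E_i=O(\varepsilon^2)$ for $i<k$.*

*Proof.* (a) Write $\rho=\rho_{m-1}$. Then

$$
R_k=\frac\rho2(1+\gamma\varepsilon)+O(\varepsilon^2),\qquad
Q_k=\frac{\rho\,\varepsilon^2(1-\gamma^2)}{2\zeta^3},\qquad
E_k=\frac{(1+\varepsilon+\zeta)^2}{2\varepsilon(1+\gamma)}.
$$

This gives $\bar\alpha=\alpha'$ and $\bar\kappa=\mu(1+\gamma)/2$. On functions of $(\rho,\varepsilon,\gamma)$,

$$
\nabla_{c_{m-1}}=e\,\partial_\rho+\frac{(f-\gamma e)\partial_\gamma-\varepsilon e\,\partial_\varepsilon}{\rho},\qquad
\nabla_{c_m}=\frac{f\,\partial_\varepsilon+\varepsilon^{-1}(e-\gamma f)\partial_\gamma}{\rho}.
$$

Hence the three terms $\nabla R_k$, $L_k\nabla Q_k$, $Q_k\nabla E_k/E_k$ have residues $e/2,\ 0,\ 0$ in the $c_{m-1}$ component. In the $c_m$ component their residues are $e/2,\ \mu(f-\gamma e),\ 0$. Substitution in (5) proves (a).

(b) Equations (8) follow by taking the inner products of $\beta$ with $e$ and with itself. Solving (7) for $f$ gives $\bar F=F'(\beta,\nu)$. Since this field has transcendence degree $n$ over $F'$, the coordinates of $\beta$ are algebraically independent.

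The affine polynomial $1-\gamma\in F'[\beta]$ has the nonzero constant term $1+h/h_*$. So it does not divide the nonzero homogeneous numerator of $\nu^2$. This proves that the pole is simple and that $\nu\notin F'(\beta)$. Finally, the coordinates of $\bar b$ are algebraically independent over $\mathbb C$, so every nonzero polynomial in $b$ is a unit of $\mathcal O$.

(c) Choose a transcendence basis $(x_j)$ of $\bar F/\mathbb C$. Termwise differentiation shows that $d\mathcal O$ lies in the free $\mathcal O$-module with basis $dx_j,d\varepsilon$. So does

$$
\hat\omega:=-\theta^2\omega_k=(1-\theta)\,d\theta-\theta^2\,d\kappa/\kappa.
$$

Modulo $\varepsilon$, this form is $d\varepsilon/\mu$. Modulo $\varepsilon$ and $d\varepsilon$, the forms $db,\omega_1,\dots,\omega_{k-1}$ become $db',d\beta,\omega_1,\dots,\omega_{k-1}$, a basis of $\Omega_{\bar F/\mathbb C}$. Thus $db,\omega_1,\dots,\omega_{k-1},\hat\omega$ is a basis of the module. Its dual derivations, which are the listed $\delta$ and $\hat V=-\theta^{-2}V_k$, preserve $\mathcal O$.

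The equation $\hat\omega(\delta)=0$ reads $(1-\theta)\delta\theta=\theta^2\delta\kappa/\kappa$. So $\delta$ preserves $\theta\mathcal O=\varepsilon\mathcal O$ and induces $\bar\delta$, which is identified by its values on $d\bar b,\omega_1,\dots,\omega_{k-1}$. The same equation gives (9), because $\delta L_k=-\delta\theta/\theta^2$.

The last assertions follow from $V_k=-\theta^2\hat V$, $\hat V\theta=1+O(\varepsilon)$ and $E_k=1/(\theta\kappa)$. $\square$

Let $x\mapsto x^*$ be the conjugation $\nu\mapsto-\nu$ of $\bar F$ over $F'(\beta)$. Every $\bar\delta$ in Lemma 2 preserves $F'(\beta)$, and so commutes with conjugation. By (7),

$$
\frac{\bar\kappa}{\bar\kappa^*}=\frac{h_*-2\nu}{h_*+2\nu},\qquad
\bar\kappa+\bar\kappa^*=-\frac{h_*(1+\gamma)}{2h}. \tag{10}
$$

#### 3.2.2 Coupling and rigidity of the logarithms

The first consequence is that every nonzero combination of the logarithms interacts with every other one.

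**Lemma 3** *Let $J_{ij}=V_jE_i/E_i$. Then $w^TJv\ne0$ for all nonzero $v,w\in\mathbb C^k$.*

*Proof.* For $k=1$, Lemma 2(c) gives $J_{11}=\theta+O(\varepsilon^2)\ne0$. We proceed by induction. Let $k\ge2$, and suppose that $w\neq0$ and $w^TJv=0$. Delete the last entries to form $v',w'$, and put $\delta=\sum_{j<k}v_j\bar V_j$. Taking residues gives

$$
w'^TJ'v'=w_k\,\delta\bar\kappa/\bar\kappa.
$$

Suppose that $v'\ne0$. By the induction hypothesis $w_k\ne0$, so $\delta\bar\kappa/\bar\kappa\in F'$. This element equals its conjugate, and (10) yields $\delta\nu=0$.

Write $\nu^2=P/(1-\gamma)$, where $P\in F'(\beta)$ has neither a zero nor a pole along $1-\gamma=0$. Then $(1-\gamma)\delta P=-P\,\delta\gamma$. Hence $1-\gamma$ divides

$$
\delta\gamma=\frac2{h_*}\big\langle\beta,\delta(e/\alpha')\big\rangle
$$

in $F'[\beta]$. This polynomial is homogeneous, so it must vanish. Therefore $\delta(e/\alpha')=0$, and $\langle e,e\rangle=1$ gives $\delta\alpha'=0$. But $\delta\alpha'=-\sum_{j<k}v_jh_{j+1}Q_j\ne0$ by (6) and the independence of the $Q_j$.

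Thus $v_1=\dots=v_{k-1}=0$. Reversing time gives $v_2=\dots=v_k=0$, so $v=0$. $\square$

Write $G_{ij}=\langle b_i,b_j\rangle$ for the entries of the Gram matrix of the data.

**Lemma 4** *The field $K_0$ is algebraically closed in $F$.*

*Proof.* Let $K_1$ be the algebraic closure of $K_0$ in $F$. Since $\mathcal O$ is integrally closed and contains $K_0$, it contains $K_1$. Taking residues embeds $K_1$ in $\bar F$ over $K_0$.

First let $m=2$. Then $b_1'=\alpha'(h_1+h_2)e/2$, and (8) becomes

$$
h_3\gamma=(h_1+h_2)\frac{G_{12}}{G_{11}}-h_2,\qquad
\nu^2(1-\gamma^2)=\frac{(h_1+h_2)^2\,\Gamma}{4G_{11}^2}, \tag{11}
$$

where $\Gamma=G_{11}G_{22}-G_{12}^2$. Put

$$
P_\pm=(h_3\mp h_2)G_{11}\pm(h_1+h_2)G_{12},\qquad
\tilde P_\pm=(h_1\mp h_2)G_{22}\pm(h_2+h_3)G_{12}.
$$

By (11) and time reversal, $K_1$ embeds in both of the Galois extensions

$$
K_0\big(\sqrt{G_{11}},\sqrt{\Gamma P_+P_-}\big),\qquad
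K_0\big(\sqrt{G_{22}},\sqrt{\Gamma\tilde P_+\tilde P_-}\big).
$$

The quadratic form $P_-$ has rank $2n\ge4$, so it is irreducible. It is not proportional to $G_{11},G_{22},P_+$ or $\tilde P_\pm$. It does not divide $\Gamma$, since it has real zeros with $b_1,b_2$ independent. The symmetric statements hold for $\tilde P_-$. Also, none of $G_{11},G_{22},G_{11}G_{22}$ is a square. So the four radicands are independent modulo squares, the two extensions meet in $K_0$, and $K_1=K_0$.

Now let $m\ge3$. By induction $K_0'$ is algebraically closed in $F'$, and hence $K_0=K_0'(\beta)$ is algebraically closed in $F'(\beta)$. So $K_1$ and $F'(\beta)$ are linearly disjoint over $K_0$.

If $K_1\ne K_0$, it follows that $K_1=K_0(\sqrt T)$ for some nonzero $T\in K_0'[\beta]$, and that $T\nu^2$ is a square in $F'(\beta)$. Then $1-\gamma$ divides $T$. As $1-\gamma$ has a nonzero real constant term, its coefficients are algebraic over $K_0'$. So are $e/\alpha'$ and, consequently, $\alpha'$. This contradicts (6). $\square$

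The next lemma says that the problem has no hidden symmetry.

**Lemma 5** *If $\xi\in K_0^D$ and $\partial_\xi L_i\in K_0$ for all $i$, then $\partial_\xi(G_{ij}/G_{11})=0$ for all $i,j$. Consequently, such $\xi$ form a space of dimension at most $D-M$ over $K_0$.*

*Proof.* The automorphism $\sigma_i$ fixes $K_0$ and changes the sign of $\partial_\xi L_i$. Hence $\partial_\xi L_i=0$ for every $i$. By (9), $\bar\partial_\xi$ annihilates $\bar\kappa$, and so also $\bar\kappa^*$. Equations (10) give

$$
\bar\partial_\xi\gamma=\bar\partial_\xi\nu=0. \tag{12}
$$

For $m=2$, the first assertion follows from (11) and (12).

Let $m\ge3$, and write $\xi=(\xi_1,\dots,\xi_m)$ in blocks of length $n$. Take the residues of $\partial_\xi L_i=0$ for $i<k$, clear denominators, and compare coefficients of monomials in $\beta$. The induction hypothesis applies to each coefficient. It shows that $\partial_\xi$ annihilates the ratios of the $G_{ij}$ with $i,j<m$. By time reversal, the same holds for $i,j>1$. Both families contain $G_{22}$.

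The $L_i$ and the ratios $G_{ij}/G_{11}$ are invariant under scaling and rotation of the data. We may therefore subtract from $\xi$ any $K_0$-multiple of $b$, and any vector $(Sb_1,\dots,Sb_m)$ with $S$ skew-symmetric over $K_0$. Using the first freedom, we arrange that

$$
\partial_\xi G_{ij}=0\quad\text{unless }\{i,j\}=\{1,m\}.
$$

There is then a skew-symmetric $S$ with $\xi_i=Sb_i$ for all $i<m$. Indeed, we can prescribe it on the first $\min\{n,m-1\}$ vectors, whose Gram matrix is invertible, and any remaining $\xi_i-Sb_i$ is orthogonal to a basis. After subtracting, we have

$$
\xi=(0,\dots,0,\xi_m),\qquad \langle\xi_m,b_i\rangle=0\quad(2\le i\le m).
$$

Work in $F'(\beta)$. Equations (8) and (12) give $\langle\xi_m,c_{m-1}\rangle=0$. By (5), $b_i'$ is an $F'$-linear combination of $c_{i-1},c_i,c_{i+1}$, where indices outside $1,\dots,m-1$ are omitted. For $i\ge2$, the coefficient of $c_{i-1}$ is the positive function $\alpha'\int B_{i-1}B_i/\|\lambda_c\|\,dt$. Taking $i=m-1,\dots,2$ in turn shows that $\xi_m$ is orthogonal to $c_{m-2},\dots,c_1$. Hence $\langle\xi_m,b_1\rangle=0$, that is, $\partial_\xi G_{1m}=0$. This proves the first assertion.

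Symmetric $m\times m$ matrices of rank at most $n_0$ form a variety of dimension $n_0m-n_0(n_0-1)/2=M+1$, in which the Gram matrices are dense. So the ratios $G_{ij}/G_{11}$ impose $M$ independent linear conditions on $\xi$. $\square$

#### 3.2.3 The lower bound

A *stable field* is an algebraically closed subfield of $\mathbb K$ that contains $K_0$ and is preserved by every $\partial_a$. The following all-or-nothing property is analogous to that of the extensions which Kirby [7] describes by perfectly rotund varieties.

**Lemma 6** *If $K$ is a stable field, then either $\operatorname{trdeg}(KF/K)=k$ or $F\subset K$.*

*Proof.* Let $W$ consist of those $w\in\mathbb C^k$ for which $\sum w_i\omega_i$ vanishes in $\Omega_{\mathbb K/K}$. Theorem 1(b), applied to a maximal $\mathbb C$-independent subset of the $\omega_i$, gives

$$
\operatorname{trdeg}\big(F/(F\cap K)\big)\ \ge\ \operatorname{trdeg}(KF/K)\ \ge\ k-\dim W. \tag{13}
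$$

If $W=0$, we are done. Suppose that $W\ne0$.

Let $T\subset\Omega_{F/K_0}$ be the $F$-span of $d(F\cap K)$. Its dimension is $\operatorname{trdeg}((F\cap K)/K_0)$, which is at most $\dim W$ by (13).

Write any $w\in W$ as $\sum_j a_jq^{(j)}$, with integer vectors $q^{(j)}$ and $\mathbb Q$-independent complex numbers $a_j$. By Theorem 1(c), the elements $\sum w_iL_i$ and $\prod_iE_i^{q_i^{(j)}}$ lie in $F\cap K$. Therefore $T$ contains both $\sum w_i\,dE_i/E_i$ and $\sum w_i\omega_i$. The $\omega_i$ are a basis of $\Omega_{F/K_0}$. By dimension, $T$ is spanned by the forms $\sum w_i\omega_i$ with $w\in W$.

If $W\ne\mathbb C^k$, choose $v\ne0$ with $w^Tv=0$ for all $w\in W$. Then $\sum v_jV_j$ annihilates $T$, so $w^TJv=0$ for all $w\in W$. This contradicts Lemma 3. Hence $\dim T=k$, so $F$ is algebraic over $F\cap K$, and $F\subset K$. $\square$

**Lemma 7** *Let $K\subset K^+$ be algebraically closed fields of characteristic zero, both preserved by a derivation $\delta$. Suppose that $K^+$ is algebraic over a field generated over $K$ by constants of $\delta$. If $L,E\in K^+$ satisfy $\delta E/E=\delta L$, then $\delta L\in K$.*

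*Proof.* Choose a finite tuple $g$ of constants, algebraically independent over $K$, such that $L,E$ are algebraic over $K(g)$. They are then algebraic over $K_*(g)$ for some subfield $K_*\subset K$ of finite transcendence degree $q$ over $\mathbb Q$.

Adjoin to $K$ independent copies $g^{(0)},\dots,g^{(q)}$ of $g$, declare them constant, and extend $\delta$ to an algebraic closure. The substitutions $g\mapsto g^{(j)}$ extend to $K$-embeddings of the algebraic closure of $K(g)$. These commute with $\delta$, because derivations extend uniquely to algebraic extensions.

The images $L^{(j)},E^{(j)}$ together have transcendence degree at most $q$ over the constants. By Theorem 1(a), the $\delta L^{(j)}$ satisfy a nontrivial rational linear relation. So some $\delta L^{(j)}$ is algebraic both over $K(g^{(j)})$ and over the field generated over $K$ by the other copies. It therefore lies in $K$, and so does $\delta L$. $\square$

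**Theorem 3** *Let $n\ge2$ and $N\ge3$, and fix any mesh.*

(a) *If $r<M(n,N)$ and $s<N-2$, then no scheme of type $(r,s)$ computes $\alpha$ on any nonempty open subset of $U$.*

(b) *A scheme of type $(0,N-2)$ computes $\alpha$ near every point of $U$. A scheme of type $(M,0)$ computes it near every point of $U$ at which $b_1,\dots,b_{n_0}$ are linearly independent.*

*Proof.* (a) Suppose that such a scheme exists. Form $\mathbb K$ at a point of its domain, and replace each listed function by its Taylor series. We build an increasing chain of stable fields containing the successive lists, starting from the algebraic closure of $K_0$. Given the current field $K$, we define the next field $K^+$ as follows.

*Step (S1).* Choose a multi-index $\pi$ of least order such that $(\partial_x^\pi P)(y,X)$ is a nonzero element of $K[X]$. Apply $\partial_x^\pi$ to the identity $P(x,\varphi(x))=0$ and substitute $y$. By minimality, only the term $(\partial_x^\pi P)(y,\varphi(y))$ remains. Hence $\varphi(y)\in K$, and we take $K^+=K$.

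*Step (S2).* Let $K^+$ be the algebraic closure of the field generated over $K$ by $\varphi(y)$ and all partial derivatives of $\varphi$ evaluated at $y$. It is stable by the chain rule.

*Step (S3).* Let $K^+$ be the algebraic closure of $K(x)$. It is stable by implicit differentiation, because the Jacobian has entries in $K(x)$. The polynomial equations have independent differentials in $x$, so $\operatorname{trdeg}(K^+/K)\le s$.

The first field of the chain does not contain $F$. The last contains $\alpha$, which is transcendental over $K_0$, so by Lemma 6 it contains $F$. Again by Lemma 6, some step has

$$
\operatorname{trdeg}(KF/K)=k,\qquad F\subset K^+.
$$

Since $s<k$, this step is of kind (S2). Let $y$ be its tuple of arguments, and put

$$
\Xi=\{\xi\in K^D:\ \partial_\xi y=0\},\qquad \dim_K\Xi\ge D-r.
$$

For $\xi\in\Xi$, the derivation $\partial_\xi$ preserves $K$ and $K^+$ and annihilates all the adjoined generators. Lemma 7 gives $\partial_\xi L_i\in K$ for every $i$.

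The fields $F$ and $K$ are algebraically independent over $K_0$. By Lemma 4, $F/K_0$ is a regular field extension, so they are linearly disjoint [9, Chapter VIII, §4]. Expand $\xi$ and the elements $\partial_\xi L_i$ in a $K_0$-basis of $K$. By linear disjointness, each coefficient vector of $\xi$ satisfies the hypothesis of Lemma 5. Hence $\dim_K\Xi\le D-M$. This gives $r\ge M$, a contradiction.

(b) Take $c,\rho,\ell,E,L,\alpha$ as unknowns. Use (4)–(5) and the definitions of $\rho_i^2,\ell_i^2,E_i$, with denominators cleared, together with the $k$ equations $E_i=\exp(L_i)$. Eliminating the unknowns other than $c$ reduces invertibility of the Jacobian to that of $\nabla^2(\Phi^2/2)$, which holds by Lemma 1. This is a single step (S3).

For the second scheme, apply the Gram–Schmidt process to $b_1,\dots,b_{n_0}$. In the resulting frame, only the first $\min\{i,n_0\}$ coordinates of $b_i/\|b_1\|$ can be nonzero, and the one for $i=1$ equals $1$. This leaves $M$ coordinates, all obtained by steps (S1). By invariance and Lemma 1, $\alpha/\|b_1\|$ is an analytic function of them. $\square$

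**Remark 1** Part (a) also applies to the initial velocity, since $\alpha=2\|p_1-p_0-h_1\dot z(t_0)\|/h_1^2$ on $U$. It applies to the adjoint under any smooth normalization as well. Indeed, the proof uses only that $\alpha$ is an element of $F$ transcendental over $K_0$. By Lemma 3, the scale-invariant algebraic function $E_1$ of $c$ is another such element.

### 3.3 Singular Interpolating Curves With Five or More Points

The test ball of [6, Theorem 4] has a direct analogue for more points, but its radius is no longer algebraic.

**Theorem 4** *Let $n\ge2$ and $N\ge4$, and fix any mesh.*

(a) *Suppose that $p'=(p_0,\dots,p_{N-1})$ is regular, with optimal curve $y$ and optimal value $\alpha'$. The last stage is singular if and only if*

$$
\|p_N-p_{N-1}-h_N\dot y(t_{N-1})\|\le h_N^2\alpha'/2. \tag{14}
$$

*A scheme computing this radius on a nonempty open set of regular $p'$ needs $r\ge M(n,N-1)$ or $s\ge N-3$.*

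(b) *The set of singular data is not semialgebraic.*

*Proof.* (a) Restricting (2) to $c_m=0$ gives $\alpha'$. So the last stage is singular exactly when $\alpha=\alpha'$. By (3), $y$ is unique. Hence $\alpha=\alpha'$ exactly when $y$ can be continued to $p_N$ with acceleration at most $\alpha'$, which is (14). The lower bound is Theorem 3(a) for $p'$.

(b) Fix a regular $p'$ with adjoint $c'$, and let $\Sigma(p')$ be the set of $p_N$ giving singular data. We claim that the sphere bounding (14) lies in the boundary of $\Sigma(p')$.

Take a point of this sphere whose outward normal $f$ differs from $e=c'_{m-1}/\|c'_{m-1}\|$. The optimal acceleration jumps from $\alpha'e$ to $\alpha'f$ at $t_{N-1}$. By (3), every adjoint has $c_m=0$, and so equals $(c',0)$. By compactness, all adjoints for nearby $p_N$ have $c_1,\dots,c_{m-1}\ne0$. Outside the ball they also have $c_m\ne0$, so those data are nonsingular. The claim follows because the boundary is closed.

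Suppose that the singular data form a semialgebraic set. By the Tarski–Seidenberg theorem, the set

$$
\{(p',a):\ a>0\text{ and some sphere of radius }a\text{ lies in the boundary of }\Sigma(p')\}
$$

is semialgebraic too. The boundary of $\Sigma(p')$ lies in an algebraic hypersurface, which contains only finitely many spheres. So the displayed set has finite fibres over $p'$, and hence lies in the zero set of a nonzero polynomial. It contains the graph of $h_N^2\alpha'/2$ over the regular $p'$. Thus $\alpha'$ is algebraic, contrary to (6). $\square$

## 4 Examples

**Example 1** In [6, Example 1(c)], the points $(-1,0),(0,2),(1,2),(4,1)$ are visited at times $0,\frac13,\frac23,1$. Here $b_1=(0,-6)$ and $b_2=(6,-3)$.

If an adjoint had $c_2=0$, then (3) and the bound on the acceleration would give $\|2b_2-b_1\|\le\|b_1\|$, that is, $12\le6$. Similarly, $c_1=0$ would give $\sqrt{117}\le\sqrt{45}$. If $c_1,c_2$ were nonzero and parallel, then $b_1,b_2$ would be parallel. So the data are regular.

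By Theorem 2, the optimal value, computed in [6] as approximately $20.762605861013$, is transcendental. By Theorem 3, no formula in algebraic functions and smooth functions of one variable gives $\alpha$ near these data. This covers, for instance, the real Lambert and Bessel functions.

**Example 2** The thresholds of Theorem 3 for some small cases are as follows.

| Number of points $N+1$ | 4 | 5 | 6 | 7 | 11 |
|---|---|---|---|---|---|
| Coupled exponentials $N-2$ | 1 | 2 | 3 | 4 | 8 |
| $M$ for $n=2$ | 2 | 4 | 6 | 8 | 16 |
| $M$ for $n=3$ | 2 | 5 | 8 | 11 | 23 |
| $M$ for $n\ge N-1$ | 2 | 5 | 9 | 14 | 44 |

For six points in $\mathbb R^3$, the setting of [6, Example 3], the optimality conditions contain only three logarithms. An explicit smooth formula for their solution nevertheless needs a nonalgebraic function of eight variables.

## 5 Discussion and Conclusion

For $n\ge2$ and $N\ge3$, we have determined exactly which types of schemes can compute the least $L^\infty$ acceleration on an open set of regular data. The reduction of Kaya and Noakes is optimal in its number of coupled logarithms. The norm $\Phi$ is elementary by (4), yet its dual norm $\alpha$ requires functions of as many variables as symmetry permits.

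The results concern exact representations and do not restrict numerical approximation. Some smoothness in (S2) is necessary, since by Kolmogorov's theorem [8] addition and continuous functions of one variable represent every continuous function on a cube. We have not treated finite orders of smoothness.

Theorem 4 excludes algebraic singularity tests for five or more points, and gives a lower bound for computing the test radius. It does not exclude a transcendental sign test that avoids computing the radius. The least number of variables needed for such a test remains open, as does the extension of Theorem 2 to more than four points.
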